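# When Unit Link Weights Suffice for Observability/Controllability of Randomly Connected Heterogeneous Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a networked dynamic system (NDS) built from $N$ heterogeneous linear subsystems of bounded dimensions, each with a nonzero transfer function matrix from its internal inputs to its outputs. Every possible directed link between scalar ports of different subsystems is present independently with probability $p\le 1/2$, and has weight one. It is proved that, outside an event of probability $O((pN)^{-1/2})$, such an NDS, if well-posed, is observable exactly when it is structurally observable, provided that no complex frequency is blocked by more than half of the subsystems. More strongly, no choice of link weights reduces the number of outputs that must be added to make it observable. The bound is uniform in the subsystem matrices. A general bound covers widely blocked frequencies, and an example shows that they are a real exception. If some external output depends on an internal input, and $pN$ exceeds a constant multiple of $\log N$, then under the same proviso the required number of outputs has a closed formula in subsystem data alone. A sharp single-sensor threshold is derived for a class of scalar-port subsystems. The equivalence with the structural property extends to controllability and to regular networks of descriptor subsystems.

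## I. Introduction

A designer who assembles a large plant from given components decides which signal is wired to which input, but often cannot tune a separate gain on every wire. It is therefore important to know which subsystems and topologies give an observable or controllable networked dynamic system (NDS) without such tuning.

Two theories address this question. The first fixes the subsystem connection matrix (SCM) $\Phi$. Building on [1], Zhou and Zhou [2] reduce observability to the full column rank of a matrix $X(\lambda)-\Phi Y(\lambda)$, with $X$ and $Y$ obtained from Kronecker forms of the subsystems. They observe that a single right singular block, or $L$-block, makes this a condition at every complex $\lambda$. They ask which subsystems make an observable NDS easy to construct, and they list the structural counterpart of their results as a further issue.

The second theory, started by Lin [3] and developed for NDSs in [4], treats the link weights as free. Its conclusions hold for almost all weights, but need not hold when all weights are equal. The same division separates structural controllability [5] from exact controllability [6] in network science.

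Random matrix theory connects the two in special cases. Networks of identical integrators on random graphs with constant link probability are controllable from one input with high probability, by results of O'Rourke and Touri [7] for undirected graphs and Luh and O'Rourke [8] for directed ones. The rank of a sparse random $0/1$ matrix is determined by tree-like dependencies when the mean degree diverges [9], [10], while cycles also matter at constant mean degree [11]. These rank results correspond to scalar subsystems at one fixed frequency. None of them covers subsystems with general dynamics, which create obstructions of their own [12].

This paper compares the two theories for heterogeneous multi-input multi-output subsystems. The subsystems have bounded dimensions and nonzero transfer function matrices, and the links are directed and independent. Let $n(\lambda)$ count the subsystems that do not block the frequency $\lambda$.

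- Theorem 1 shows that, for a well-posed NDS, unit weights are with high probability as good as the best weights, unless $p\,n(\lambda)$ is of order one for some $\lambda$. This covers dense topologies, and also topologies whose mean degree diverges arbitrarily slowly. The exception cannot be removed.
- Theorem 2 assumes that some external output depends on an internal input, and that every nonzero $p\,n(\lambda)$ exceeds a constant multiple of $\log N$. A well-posed random wiring is then, with high probability, as good as any SCM. Its observability is decided by adding up subsystem nullities, and $L$-blocks matter only through their total number.

The main difficulty is to treat all $\lambda$ at once, with no norm bound or arithmetic assumption on the subsystem matrices. The proof shows that an unobservable mode which is spread over the network, and has minimal support, must take many distinct values. Otherwise its repeated values could be exchanged for network equations, leaving too many independent equations to be satisfied by chance.

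Several tools are borrowed. These are stopping sets from coding theory [13], level sets of kernel vectors [14], averaging over a deleted row [15], a union bound over the eigenvectors of a submatrix [16], and the Fourier method of Halász [17].

Section II gives the model and preliminary results. Section III compares numerical and structural observability, and Section IV treats sensor placements. Section V deals with descriptor subsystems, Section VI gives an example, and Section VII concludes. Four appendices contain the probabilistic proofs.

The following notation is used. The symbol $\mathrm{col}$ stacks matrices, $e_a$ is a unit vector, and $\Phi_a$ is row $a$ of $\Phi$. The space of vectors supported in an index set $J$ is $\mathbb C^J$. The support of a subspace is the union of the supports of its vectors. The letters $C$ and $c$ denote positive constants that may change between occurrences. They depend only on the dimension bound $d$ and, in the appendices, on the fixed parameters $\alpha$ and $\delta$.

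## II. NDS Model and Preliminary Results

As in [1], [2], the NDS consists of $N\ge2$ real subsystems

$$
\begin{bmatrix}\dot x_i\\ z_i\\ y_i\end{bmatrix}=
\begin{bmatrix}A_{xx}(i)&A_{xv}(i)&B_x(i)\\ A_{zx}(i)&A_{zv}(i)&B_z(i)\\ C_x(i)&C_v(i)&D(i)\end{bmatrix}
\begin{bmatrix}x_i\\ v_i\\ u_i\end{bmatrix},\qquad v=\Phi z. \tag{1}
$$

A time shift may replace the derivative. Physical parameters of the subsystems are fixed at arbitrary values. Omitting the index $i$ denotes the stacked vector or the block diagonal matrix. The NDS is *well-posed* if $I-\Phi A_{zv}$ is invertible, which is automatic when $A_{zv}=0$.

The $M_v$ coordinates of $v$ are called *input ports*, and the $M_z$ coordinates of $z$ *output ports*. The subscripts $a,b$ refer to input ports and $j$ to output ports. A nonzero entry $\Phi_{aj}$ is a *link* from $j$ to $a$. The following assumptions are adopted.

- **A1.** Each of $x_i$, $v_i$ and $z_i$ has dimension at most $d$.
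- **A2.** The transfer function matrix (TFM) $G_i(\lambda)$ from $v_i$ to $\mathrm{col}\{z_i,y_i\}$ is not identically zero.
- **A3.** Entries of $\Phi$ joining different subsystems are independent. Each is $1$ with probability $p\in(0,1/2]$, and $0$ otherwise. The remaining entries are zero.

Define

$$
M(\lambda)=\begin{bmatrix}\lambda I-A_{xx}&-A_{xv}\\ -C_x&-C_v\\ -\Phi A_{zx}&I-\Phi A_{zv}\end{bmatrix},
\qquad \mu(\Phi)=\max_{\lambda\in\mathbb C}\dim\ker M(\lambda).
$$

For a well-posed NDS, eliminating $v$ identifies $\ker M(\lambda)$ with the space of unobservable eigenvectors at $\lambda$. Hence the NDS is observable if and only if $\mu(\Phi)=0$ [1]. In general, $\mu(\Phi)$ is the cyclic index of the unobservable dynamics. It is therefore the least number of real linear functions of the whole state that must be added as outputs to obtain observability [18].

A *weighting* of $\Phi$ is a real matrix $\tilde\Phi$ with the same nonzero positions. Let $\mu_s(\Phi)$ be the minimum of $\mu(\tilde\Phi)$ over the well-posed weightings. The NDS is *structurally observable* if $\mu_s(\Phi)=0$.

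**Lemma 1.** The well-posed weightings with $\mu(\tilde\Phi)=\mu_s(\Phi)$ are dense among all weightings.

*Proof.* Take a minimizing weighting and $\mu_s(\Phi)$ additional outputs that make it observable. Some maximal minor of the resulting observability matrix is a nonzero rational function of the weights. It is defined and nonzero on a dense set of well-posed weightings. ◇

Let $\mathcal B_i(\lambda)$ be the space of complex pairs $(v_i,z_i)$ for which some $x_i$ satisfies

$$
\begin{gathered}
(\lambda I-A_{xx}(i))x_i=A_{xv}(i)v_i,\\
z_i=A_{zx}(i)x_i+A_{zv}(i)v_i,\qquad 0=C_x(i)x_i+C_v(i)v_i .
\end{gathered}\tag{2}
$$

Subsystem $i$ *blocks* $\lambda$ if $\mathcal B_i(\lambda)$ is exactly the set of all pairs $(v_i,0)$. When $\lambda$ is not an eigenvalue of $A_{xx}(i)$, this means $G_i(\lambda)=0$. By A1 and A2, a subsystem blocks at most $2d$ points. Let $n(\lambda)$ be the number of subsystems that do not block $\lambda$.

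It is convenient to work with a class of spaces that is closed under duality. A *family of size $d$* consists of spaces

$$
\mathcal B_i(\lambda)=\{(v_i,z_i):\ F_i\,\mathrm{col}\{v_i,z_i\}\in\operatorname{range}P_i(\lambda)\},\qquad 1\le i\le N .
$$

Here $v_i$ and $z_i$ have dimension at most $d$, $F_i$ is a complex matrix, and $P_i(\lambda)$ is a complex pencil whose coefficient of $\lambda$ has rank at most $d$. Equation (2) defines such a family. So does any list of constant subspaces with these port dimensions. The definition of $n(\lambda)$ applies to every family.

The *dual family* is

$$
\mathcal B_i'(\lambda)=\{(\omega_i,w_i):\ w_i^Tv_i=\omega_i^Tz_i\ \text{ for all }(v_i,z_i)\in\mathcal B_i(\lambda)\}.
$$

It also has size $d$, because membership means that $\mathrm{col}\{0,w_i,-\omega_i\}$ lies in the range of $\mathrm{col}\{P_i^T(\lambda),F_i^T\}$. Its SCM is $\Phi^T$, so input and output ports exchange roles.

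Write $\mathcal B(\lambda)$ and $\mathcal B'(\lambda)$ for the direct sums over $i$, and put

$$
\mathcal H(\lambda)=\{z:(\Phi z,z)\in\mathcal B(\lambda)\},\qquad
\mathcal K(\lambda)=\{w:(\Phi^Tw,w)\in\mathcal B'(\lambda)\}.
$$

If $\mathrm{col}\{X,Y\}$ is a basis matrix of $\mathcal B(\lambda)$, then $\mathcal H(\lambda)$ is isomorphic to the right null space of $X-\Phi Y$, and $\mathcal K(\lambda)$ is its left null space. This is the affine form used in [2]. In particular,

$$
\dim\mathcal H(\lambda)-\dim\mathcal K(\lambda)=\dim\mathcal B(\lambda)-M_v. \tag{3}
$$

For the family (2), define

$$
\nu(\lambda)=\sum_i\dim\ker\begin{bmatrix}\lambda I-A_{xx}(i)\\ A_{zx}(i)\\ C_x(i)\end{bmatrix},\qquad
\beta(\lambda)=\sum_i\dim\ker\begin{bmatrix}\lambda I-A_{xx}(i)&-A_{xv}(i)\\ C_x(i)&C_v(i)\end{bmatrix}.
$$

Applying the map $(x,v)\mapsto(v,A_{zx}x+A_{zv}v)$ gives

$$
\dim\ker M(\lambda)=\nu(\lambda)+\dim\mathcal H(\lambda),\qquad
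\beta(\lambda)=\nu(\lambda)+\dim\mathcal B(\lambda). \tag{4}
$$

An input port $a$ is *responsive* at $\lambda$ if $(e_a,0)\notin\mathcal B(\lambda)$. An output port $j$ is *live* at $\lambda$ if it is responsive for the dual family, that is, if $z_j$ does not vanish identically on $\mathcal B(\lambda)$. Let $r(\lambda)$ and $r'(\lambda)$ count the responsive and the live ports.

The support of $\mathcal H(\lambda)$ consists of live ports, and that of $\mathcal K(\lambda)$ of responsive ports. A subsystem with neither kind of port blocks $\lambda$, so

$$
r(\lambda)+r'(\lambda)\ge n(\lambda). \tag{5}
$$

Let $\Lambda_0$ be the set of points at which one of the pencils $P_i$, $[P_i\ \ F_i]$, $[P_i\ \ F_i\,\mathrm{col}\{e_a,0\}]$, or one of their dual counterparts, falls below its normal rank. Their minors have degree at most $d$, so each pencil contributes at most $d$ points, and $|\Lambda_0|\le CN$. Outside $\Lambda_0$, the dimension of $\mathcal B(\lambda)$ and the status of each port (responsive, live or neither) are constant. Each port departs from this generic status at no more than $2d$ points.

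**Lemma 2.** For each fixed space $V$ of pairs $(v,z)$ there is an integer $g$ such that $\dim(\mathcal B(\lambda)\cap V)\ge g$ for all $\lambda\notin\Lambda_0$. The inequality is strict at no more than $dN$ of these points, which are called *jumps*.

*Proof.* With $\hat V$ a basis matrix of $V$, the dimension equals $\dim V+\operatorname{rank}P(\lambda)-\operatorname{rank}[P(\lambda)\ \ F\hat V]$. The first rank is constant outside $\Lambda_0$. The minors of the second pencil have degree at most $dN$. ◇

There are only countably many subspaces defined over $\mathbb Q$. Fix a point $\lambda_*\notin\Lambda_0$ that is a jump for none of them, in either the family or its dual. Put $\Lambda=\Lambda_0\cup\{\lambda_*\}$. This set does not depend on $\Phi$.

For a set $J$ of output ports, the subsystems containing a port of $J$ are its *owners*. Let $\Gamma(J)$ be the undirected multigraph whose edges are the links leaving $J$. Its vertices are the owners and the subsystems receiving these links. Call $J$ a *forest set* if $\Gamma(J)$ has no cycle, where two parallel edges count as a cycle. Forest sets of input ports are defined dually. A tilde marks spaces formed with a weighting $\tilde\Phi$.

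**Lemma 3.** Let $J$ be a forest set of output ports and $\tilde\Phi$ a weighting. There is an invertible diagonal matrix that maps $\mathcal H(\lambda)\cap\mathbb C^J$ onto $\tilde{\mathcal H}(\lambda)\cap\mathbb C^J$ for every $\lambda$. The dual statement holds for $\mathcal K$.

*Proof.* Working outward from a root in each tree, choose nonzero scalars $\sigma_i$ so that every link from $J$, going from subsystem $i$ to subsystem $i'$, has weight $\sigma_{i'}/\sigma_i$. Multiply the signals of subsystem $i$ by $\sigma_i$. This preserves $\mathcal B(\lambda)$, and turns $v=\Phi z$ into $v=\tilde\Phi z$ for $z\in\mathbb C^J$. ◇

The last preliminary result is a sparse form of the Sárközy–Szemerédi and Halász inequalities (see [17]). It is proved in Appendix A.

**Lemma 4.** Let $z_1,\dots,z_q$ be nonzero complex numbers, with no value occurring more than $s$ times. Let $\xi_1,\dots,\xi_q$ be independent Bernoulli variables with mean $p\in(0,1/2]$. For every $\zeta\in\mathbb C$,

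$$
\Pr\Big\{\sum_j\xi_jz_j=\zeta,\ \ \xi\ne0\Big\}\le\frac{Cs}{q\sqrt{pq}} .
$$

## III. Observability and Controllability of a Randomly Connected NDS

Define $\varepsilon(t)=\min\{t^2,t^{-1/2}\}$ for $t>0$, and $\varepsilon(0)=0$.

**Theorem 1.** Under A1–A3, there is a constant $C$, depending only on $d$, such that

$$
\Pr\{\text{the NDS is well-posed and }\mu(\Phi)\ne\mu_s(\Phi)\}\le C\max_{\lambda\in\mathbb C}\varepsilon\big(p\,n(\lambda)\big). \tag{6}
$$

In particular, this bounds the probability that the NDS is well-posed and structurally observable, but not observable. If no point is blocked by more than half of the subsystems, the bound is $O((pN)^{-1/2})$.

The theorem rests on the following description of the two null spaces. Its proof occupies Appendices B–D.

**Lemma 5.** Consider any family of size $d$ with an SCM satisfying A3. With probability at least $1-C\varepsilon(pN)$, the following holds simultaneously for all $\lambda_0$ with $n(\lambda_0)\ge N/2$. If $\lambda_0\in\Lambda$ or $\mathcal H(\lambda_*)=0$, then at least one of these alternatives occurs.

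- **(a)** $\mathcal H(\lambda_0)$ is supported in a forest set.
- **(b)** $\mathcal K(\lambda_0)$ is supported in a forest set.
- **(c)** $\lambda_0\notin\Lambda$ and $\dim\mathcal H(\lambda_0)=1$. Moreover, there is a forest set $W'$ of input ports such that $\dim(\mathcal K(\lambda)\cap\mathbb C^{W'})=\dim\mathcal K(\lambda_*)$ throughout a neighborhood of $\lambda_0$.

There is a constant $C_1=C_1(d)\ge2$ such that the forest sets can be taken empty when $N\ge2$ and $pN\ge C_1\log N$.

*Proof of Theorem 1.* Apply Lemma 5 to the family (2).

Each subsystem blocks at most $2d$ points, so fewer than $4d$ points $\lambda_0$ have $n(\lambda_0)<N/2$. At such a point, delete the blocking subsystems. This changes neither $\mathcal H(\lambda_0)$, for any weighting, nor the right side of (3). If no subsystem remains, then $\mathcal H(\lambda_0)=0$. Otherwise regard the remaining spaces $\mathcal B_i(\lambda_0)$ as a constant family of $n(\lambda_0)$ subsystems. Apply Lemma 5 to it at its own point $\lambda_*$, where (c) is excluded.

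The total failure probability of these applications is bounded as in (6). Assume that none fails and that the NDS is well-posed. Then $\mathcal H(\lambda)=0$ for all but finitely many $\lambda$, and hence $\mathcal H(\lambda_*)=0$. Let $\lambda_0$ attain the maximum defining $\mu(\Phi)$.

In case (a), Lemma 3 gives $\dim\tilde{\mathcal H}(\lambda_0)\ge\dim\mathcal H(\lambda_0)$ for every weighting. In case (b), the same inequality follows from Lemma 3 and (3). In both cases, (4) gives $\mu(\tilde\Phi)\ge\mu(\Phi)$.

In case (c), $\nu(\lambda_0)=0$ because $\lambda_0\notin\Lambda_0$, and so $\mu(\Phi)=1$. Near $\lambda_0$, both $P(\lambda)$ and $[P(\lambda)\ \ F]$ have constant rank. Thus $\mathcal B(\lambda)$ has a holomorphic basis matrix $\mathrm{col}\{X(\lambda),Y(\lambda)\}$ there. Put $m=\dim\mathcal K(\lambda_*)$. By (3), the matrix $X(\lambda)-\Phi Y(\lambda)$ has $M_v$ rows and $M_v-m$ columns.

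Its rows indexed by $W'$ have rank $|W'|-m$ near $\lambda_0$. Choose a basis among them at $\lambda_0$. On a small disc, the other $m$ rows of $W'$ are combinations of the chosen ones. By Lemma 3, this remains true on that disc for every weighting. Deleting these $m$ rows from $X(\lambda)-\tilde\Phi Y(\lambda)$ therefore leaves a square matrix with the same right null space.

For $\tilde\Phi=\Phi$, the determinant of this square matrix has an isolated zero at $\lambda_0$. By Rouché's theorem, it still has a zero in the disc when $\tilde\Phi$ is close to $\Phi$. Hence $\mu(\tilde\Phi)\ge1=\mu(\Phi)$.

In every case, all weightings sufficiently close to $\Phi$ satisfy $\mu(\tilde\Phi)\ge\mu(\Phi)$. Lemma 1 gives $\mu_s(\Phi)\ge\mu(\Phi)$, and the reverse inequality holds by definition. ◇

**Remark 1.** The subsystem matrices enter (6) only through the integers $d$ and $n(\lambda)$. They may all be different, may depend on $N$, and may be arbitrarily ill-conditioned. Neither minimality nor full normal rank is required.

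**Remark 2.** Transposing the subsystems and the SCM exchanges observability with controllability, and preserves A1 and A3. Thus Theorem 1 also holds for controllability and the number of additional inputs. In that version, A2 and $n(\lambda)$ refer to the transposed subsystems. The results below dualize in the same way.

## IV. Conditions for Sensor/Actuator Placements

Equations (3) and (4) show that every SCM satisfies

$$
\dim\ker M(\lambda)\ge\max\{\nu(\lambda),\ \beta(\lambda)-M_v\}. \tag{7}
$$

The right side is computed from the subsystems one at a time. The next theorem shows that a random wiring attains this bound at all frequencies at once. Let $n_*$ be the smallest nonzero value of $n(\lambda)$.

**Theorem 2.** Assume A1–A3, and assume that the TFM from $v_i$ to $y_i$ is nonzero for at least one $i$. Let $p\,n_*\ge C_1\log N$. Outside an event of probability at most $C(p\,n_*)^{-1/2}$, a well-posed NDS satisfies (7) with equality at every $\lambda\in\mathbb C$. It then minimizes $\mu$ over all well-posed real SCMs, and it is observable if and only if

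$$
\nu(\lambda)=0\quad\text{and}\quad\beta(\lambda)\le M_v\qquad\text{for all }\lambda\in\mathbb C. \tag{8}
$$

*Proof.* Use the same applications of Lemma 5 as in the proof of Theorem 1. All forest sets are now empty.

The generic value of $\dim\mathcal B(\lambda)$ is $M_v$ minus the sum of the normal ranks of the TFMs from $v_i$ to $y_i$. It is therefore less than $M_v$, and $\mathcal K(\lambda_*)\neq0$ by (3). This excludes (c).

Consequently, at each $\lambda$, one of the two null spaces vanishes, after the blocking subsystems have been deleted where necessary. By (3), $\dim\mathcal H(\lambda)=\max\{0,\dim\mathcal B(\lambda)-M_v\}$. Now apply (4). ◇

**Remark 3.** In the Kronecker forms of [2], $\beta(\lambda)$ is the total number of $L$-blocks plus the total number of Jordan blocks at $\lambda$. The placement rule of [2, Section IV] eliminates all $L$-blocks, which takes at least $M_v$ scalar sensors. In the setting of Theorem 2, as many as $M_v-1$ of these blocks may remain, and one sensor can suffice.

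The order $\log N$ in Theorem 2 cannot be lowered. For scalar ports, Theorem 1 yields the exact threshold, which depends on coincidences between poles and zeros of different subsystems.

**Corollary 1.** Assume A3. Let the subsystems be minimal realizations of nonzero, strictly proper, scalar transfer functions $g_i$ from $v_i$ to $z_i$. Suppose that they come from a fixed finite list, and that each member of the list is used at least $\gamma N$ times for a fixed $\gamma>0$. Let the only external output be $y_1=z_1$. Define

$$
\rho_N=\min_{\lambda\text{ a pole of some }g_i}\ \#\{i:\ \lambda\text{ is not a zero of }g_i\}.
$$

As $N\to\infty$, the probability of observability tends to $1$ if $p\rho_N-\log N\to+\infty$. It tends to $0$ if $p\rho_N-\log N\to-\infty$.

*Proof.* Write $g_i=f_i/h_i$ in lowest terms, with $h_i$ monic. By minimality, $\nu\equiv0$, and $\mathcal B_i(\lambda)$ is given by $h_i(\lambda)z_i=f_i(\lambda)v_i$, together with $z_1=0$ when $i=1$.

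For the second assertion, let $\lambda$ attain $\rho_N$. At least $\gamma N-1$ subsystems $j\ne1$ have a pole at $\lambda$. Independently, with probability $(1-p)^{\rho_N-1}$, each sends links only to subsystems with a zero at $\lambda$. In that event $e_j\in\mathcal H(\lambda)$. Since $N(1-p)^{\rho_N}\to\infty$, this happens for some $j$ with probability tending to one.

For the first assertion, $n(\lambda)$ is either zero or at least $\gamma N$. By Theorem 1, it suffices to prove structural observability. A random digraph on $q$ vertices is Hamiltonian with probability tending to one when $pq-\log q\to\infty$ [19]. So assume that the whole topology is Hamiltonian, and that for each pole $\lambda$ the same is true of the subgraph on $\{i:f_i(\lambda)\ne0\}$.

The characteristic polynomial is $\det(\mathrm{diag}\{h_i\}-\mathrm{diag}\{f_i\}\tilde\Phi)$. It has no root that is independent of the weights. Indeed, setting the weights to zero shows that such a root must be a pole. At a pole, the monomial of the corresponding Hamilton cycle has a nonzero coefficient.

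Choose weights algebraically independent over the field $\mathbb F$ generated by the subsystem data. Every eigenvalue is then transcendental over $\mathbb F$. Suppose that $0\ne z\in\mathcal H(\lambda)$ has support $S$, so that $1\notin S$.

The characteristic polynomial of the subnetwork on $S$ is affine in each weight, so its repeated factors involve no weights. Hence $\lambda$ is a simple root of it. Thus $z$ can be scaled to be algebraic over the field generated by $\mathbb F$ and the weights inside $S$. Some $i\notin S$ receives a link from $S$, and $f_i(\lambda)\ne0$. Its equation gives $\sum_{j\in S}\tilde\Phi_{ij}z_j=0$, contradicting algebraic independence. ◇

## V. Extensions to an NDS with Descriptor Subsystems

Replace $\dot x_i$ in (1) by $E(i)\dot x_i$, with $E(i)$ square. Accordingly, replace $\lambda I$ by $\lambda E$ in $M(\lambda)$, in (2) and in $\nu(\lambda)$. At $\lambda=\infty$, define the same objects by using $Ex=0$ as the state equation. By [2, Section V], a well-posed regular NDS is completely observable if and only if $M(\lambda)$ has full column rank on $\mathbb C\cup\{\infty\}$.

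**Theorem 3.** Assume A1 and A3, and assume that each descriptor subsystem blocks only finitely many points. Consider the event that the NDS is well-posed and regular but not completely observable, although some well-posed regular weighting is completely observable. Its probability is at most $C\max_{\lambda\in\mathbb C\cup\{\infty\}}\varepsilon(p\,n(\lambda))$.

*Proof.* The spaces $\mathcal B_i(\lambda)$ form a family of size $d$. Each subsystem has a responsive or live port at $\lambda_*$, so it blocks at most $2d$ finite points. Regularity gives $\mathcal H(\lambda_*)=0$. Apply Lemma 5 as in the proof of Theorem 1, treating $\infty$ as one more constant family.

Suppose that $M(\lambda_0)$ is rank deficient. If $\nu(\lambda_0)>0$, it is rank deficient for every weighting. Otherwise $\mathcal H(\lambda_0)\neq0$, and the arguments for (a)–(c) show that every weighting near $\Phi$ fails the rank test at some point.

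For a well-posed weighting with lumped matrices $\hat A$ and $\hat C$, failure means that $\mathrm{col}\{\sigma E-\tau\hat A,\hat C\}$ loses column rank at some point $(\sigma:\tau)$ of the projective line. Projection along that line is a closed map, so failure is a Zariski closed condition on the well-posed weightings. It holds on a nonempty open set, and therefore holds for all of them. ◇

## VI. An Artificial Example

This example shows that the exception in Theorem 1 is needed. Fix $2\le n\le N$, and take

$$
\dot x_i=-x_i+v_i,\qquad y_i=v_i-x_i,\qquad
z_i=\begin{cases}x_i,&i\le n,\\ 0,&i>n.\end{cases}
$$

Assumptions A1 and A2 hold, and the NDS is always well-posed. For $\lambda\ne0$, every $\mathcal B_i(\lambda)$ is zero. At $\lambda=0$, the first $n$ subsystems impose $v_i=z_i$, and the others block. Thus $n(0)=n$, and $n(\lambda)=N$ elsewhere.

Let $\Phi^{[n]}$ be the leading $n\times n$ block of $\Phi$. The NDS is observable exactly when $I-\Phi^{[n]}$ is invertible. Small weights show that it is always structurally observable. With unit weights, however, it is unobservable whenever the graph of $\Phi^{[n]}$ has an isolated directed cycle of length two.

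Let $Z$ count these cycles, and put $t=pn$. Since $(1-p)^{1/p}\ge1/4$,

$$
\mathbb EZ=\binom n2p^2(1-p)^{4(n-2)}\ge\frac{t^2}{4}\,256^{-t},\qquad
\mathbb EZ^2\le\Big(1+\frac{t^2}{2}\Big)\mathbb EZ .
$$

The second moment inequality gives

$$
\Pr\{\mu(\Phi)\ne\mu_s(\Phi)\}\ge\frac{t^2\,256^{-t}}{4+2t^2}.
$$

The discrepancy therefore persists when $p\,n(0)$ is of order one, however large $pN$ is. Taking $n=N$ shows that the term $t^2$ in $\varepsilon(t)$ has the correct order as $t\to0$.

## VII. Concluding Remarks

Under A1–A3, tuning the link weights of a well-posed NDS rarely reduces the number of outputs it needs, unless $p\,n(\lambda)$ is of order one at some frequency. Under the additional assumptions of Theorem 2, redesigning the topology rarely helps either, and the subsystem test (8) decides observability.

These results concern exact observability, and give no lower bound on a Gramian. They use independent directed links between scalar ports, so they do not cover symmetric couplings or links that carry a vector with one common weight. The rate $t^{-1/2}$ in (6) is not claimed to be optimal.

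## Appendix A. Proof of Lemma 4

Apply a $\mathbb Q$-linear map $\mathbb C\to\mathbb Q$ that annihilates none of the $z_j$ and none of their nonzero differences, and clear denominators. Thus the $z_j$ may be assumed to be integers. Put $m=pq$.

The Kolmogorov–Rogozin inequality [20] bounds the largest atom of a sum of independent discrete variables by $C(\sum_j(1-\pi_j))^{-1/2}$, where $\pi_j$ is the largest atom of the $j$-th variable. Here it gives $C/\sqrt m$, which suffices if $s\ge q/2$.

Assume $s<q/2$. For $\theta\in\mathbb R/\mathbb Z$, define

$$
\varphi(\theta)=\frac1q\sum_je^{2\pi\mathrm i\theta z_j},\qquad
f(\theta)=1-|\varphi(\theta)|^2=\frac2{q^2}\sum_{j,l}\sin^2\pi\theta(z_j-z_l),
$$

and let $S_u=\{\theta:f(\theta)\le u\}$. Parseval's identity gives $\int|\varphi|^2\le s/q$. Hence the measure of $S_{1/2}$ is at most $2s/q<1$.

By Minkowski's inequality, $\sqrt f$ is subadditive. For $0<u\le1/2$, the $\lfloor(2u)^{-1/2}\rfloor$-fold sumset of $S_u$ is therefore contained in $S_{1/2}$. Nonempty closed subsets of the circle satisfy $|A+B|\ge\min\{1,|A|+|B|\}$ [21]. It follows that $|S_u|\le Cs\sqrt u/q$. Integrating over level sets gives

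$$
\int_{S_{1/2}}e^{-\tau f}\le\frac{Cs}{q\sqrt\tau}\qquad(\tau>0). \tag{a.1}
$$

*Case $m>\sqrt q/6$.* Since $|1-p+pe^{\mathrm i\psi}|^2\le1-p(1-\cos\psi)$, the characteristic function of $\sum\xi_jz_j$ has modulus at most $e^{-m(1-\operatorname{Re}\varphi)/2}\le e^{-mf/4}$. By Fourier inversion and (a.1), every atom is at most $Cs/(q\sqrt m)+e^{-m/8}$. The last term is $O(q^{-3/2})$, which suffices.

*Case $m\le\sqrt q/6$.* A sum of $h\ge1$ independent uniform samples from the list $z_1,\dots,z_q$ has atoms at most $Cs/(q\sqrt h)$. This is clear for $h=1$. For $h\ge2$, it follows from (a.1) and

$$
\int|\varphi|^h\le\int_{S_{1/2}}e^{-hf/2}+2^{-(h-2)/2}\,\frac sq .
$$

When $h\le\sqrt q$, the sampled indices are distinct with probability at least $1/2$. So, up to a factor two, the same bound holds for $\sum\xi_jz_j$ conditioned on $|\xi|:=\sum\xi_j=h$. Finally,

$$
\mathbb E\big[|\xi|^{-1/2};\,\xi\ne0\big]\le\Big(\mathbb E\frac2{1+|\xi|}\Big)^{1/2}\le\sqrt{2/m},
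$$

and Chernoff's bound gives $\Pr\{|\xi|>\sqrt q\}\le2^{-\sqrt q}=O(q^{-3/2})$. ◇

## Appendix B. Null Vectors with Small Support

In Appendices B and C, the family is an arbitrary one of size $d$, and $k=pN$ is at least a sufficiently large constant. Note that $N\ge2k$.

A *circuit* of a subspace is a nonzero vector with minimal support. The vectors of the subspace carried by that support form a line. Every vector is a sum of circuits whose supports lie in its own.

A circuit of $\mathcal H(\lambda)$ with support $J$ is called *rigid* if $\lambda\in\Lambda$ or $\mathcal H(\lambda_*)\cap\mathbb C^J=0$. If it is not rigid, then $J$ is also the support of a circuit of $\mathcal H(\lambda_*)$. Indeed, by Lemma 2, a smaller set carrying a nonzero vector at $\lambda_*$ would also carry one at $\lambda$.

For a rational subspace $L\subset\mathbb C^{M_z}$ and a set $Q$ of input ports, define

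$$
\mathcal V(\lambda;L,Q)=\{(v,z)\in\mathcal B(\lambda):\ z\in L,\ \ v_a=\Phi_az\text{ for all }a\notin Q\}.
$$

A *candidate* of $(L,Q)$ is a one-dimensional space $\mathcal V(\lambda;L,Q)$ for which $\lambda$ is in $\Lambda$ or is a jump of $\mathcal V(\cdot\,;L,Q)$. There are at most $CN$ candidates, and they are determined by the rows of $\Phi$ outside $Q$.

**Lemma 6.** Let $z$ be a rigid circuit of $\mathcal H(\lambda)$ with support $J$. Suppose that $L\subset\mathbb C^J$, that $Q\ne\emptyset$, and that $\mathcal V(\lambda;L,Q)$ is spanned by $(\Phi z,z)$. Then this line is a candidate of $(L,Q\setminus\{a\})$ for some $a\in Q$.

*Proof.* Removing a port from $Q$ does not change the line, so any $a$ works if $\lambda\in\Lambda$. Otherwise $\dim\mathcal V(\lambda_*;L,Q)\le1$ by Lemma 2, while $\mathcal V(\lambda_*;L,\emptyset)=0$ by rigidity. Hence $\mathcal V(\lambda_*;L,Q\setminus\{a\})=0$ for some $a\in Q$, and then $\lambda$ is a jump. ◇

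Let $J$ be a set of output ports. An input port is *lone for $J$* if its subsystem is not an owner of $J$, receives exactly one link from $J$, and receives it at this port. Call $J$ *closed at $\lambda$* if none of its lone ports is responsive at $\lambda$. A lone port for a union is lone for one of its members, so unions of closed sets are closed.

The support $J$ of any $z\in\mathcal H(\lambda)$ is closed. Indeed, the subsystem of a lone port $a$ carries a nonzero multiple of $(e_a,0)$. If $z$ is a circuit, then $\Gamma(J)$ is also connected, because restricting $z$ to one component gives another vector of $\mathcal H(\lambda)$.

A *cluster* at $\lambda$ is a nonempty closed set $J$ with $\Gamma(J)$ connected and $|J|\le1/p$. Let $W(\lambda)$ be the union of the clusters, and let $W'(\lambda)$ be its counterpart for the dual family.

**Lemma 7.** For each $\alpha\in(0,1]$ there is $\delta=\delta(\alpha)\in(0,\alpha]$, depending also on $d$, with the following property. With probability at least $1-Ce^{-ck}$, for every $\lambda$ with $r(\lambda)\ge\alpha N$:

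- $W(\lambda)$ is a forest set, and it is empty if $k\ge C\log N$;
- every circuit of $\mathcal H(\lambda)$ is supported in $W(\lambda)$, or has at least $\delta N$ nonzero entries outside $W(\lambda)$.

*Proof.* Call $\lambda$ *admissible* if $r(\lambda)\ge\alpha N$.

*Step 1: intermediate supports.* For small $\delta$, we exclude circuits at admissible points whose support $J$ satisfies $1/p<|J|\le2\delta N$. Such a circuit $z$ may be assumed rigid. Otherwise replace $\lambda$ by $\lambda_*$, which has the same responsive ports.

The conditions $((\Phi z')_i,z'_i)\in\mathcal B_i(\lambda)$, for $1\le i\le N$, cut $\mathbb C^J$ down to the line through $z$. A set $I$ of at most $|J|$ subsystems already does so. Form $Q$ by taking the first responsive port of every subsystem that has one, is outside $I$, and is not an owner of $J$. For small $\delta$,

$$
|Q|\ge\alpha N/d-4\delta N\ge\alpha N/(2d).
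$$

The space $\mathcal V(\lambda;\mathbb C^J,Q)$ is spanned by $(\Phi z,z)$. To see this, use the conditions in $I$ to subtract a multiple of that pair and obtain a pair $(v,0)$. Then $v$ is supported in $Q$. Since $Q$ has at most one port in each subsystem, and that port is responsive, $v=0$. By Lemma 6, the line is a candidate of $(\mathbb C^J,Q')$, where $Q'$ is $Q$ with one port removed.

Fix $J$ and $Q'$, and reveal the rows outside $Q'$. Consider a candidate spanned by a pair $(v,z)$ in which $z$ has support $J$. Some $\lceil1/(2p)\rceil$ entries of $z$ lie in one open half-plane bounded by a line through the origin. Their contribution to $\Phi_az$, for $a\in Q'$, vanishes exactly when none of their ports is linked to $a$. That event has probability between $1/4$ and $e^{-1/2}$. Hence $\Pr\{\Phi_az=v_a\}\le3/4$, independently for $a\in Q'$.

The set $Q'$ is determined by $J$, $I$, the removed port, and one of at most $|\Lambda|$ patterns of responsive ports. The total probability is therefore at most

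$$
CN^3\exp\big(C_d\,\delta\log(1/\delta)N\big)\,(3/4)^{\alpha N/(2d)-1},
$$

where $C_d$ depends only on $d$. Fix $\delta$ so small that this is at most $Ce^{-cN}$.

*Step 2: the probability of being closed.* Fix $J$ with $|J|=t\le2/p$, and a set $U$ of at most $2t$ subsystems containing its owners. An input port outside $U$ is lone with probability between $16^{-d}tp$ and $tp$. These events are independent for different subsystems.

A set of at least $\alpha N/2$ input ports meets at least $\alpha N/(4d)$ subsystems outside $U$, even after one further subsystem is discarded. The probability that it has no lone port in those subsystems is at most $e^{-ckt}$.

Let $R(\lambda)$ be the set of responsive ports. At most $4d^2/\alpha$ points satisfy $|R(\lambda)\setminus R(\lambda_*)|\ge\alpha N/2$, and these are handled by a union bound. If any other admissible point exists, then $|R(\lambda_*)|\ge\alpha N/2$. Except with probability $e^{-ckt}$, the set $R(\lambda_*)$ then contains a lone port $a$ outside $U$. In that case $J$ can be closed only at the at most $2d$ points where $a$ is not responsive. For each $a$ and each such admissible point, the probability that $a$ is lone and no responsive port of another subsystem outside $U$ is lone is at most $tp\,e^{-ckt}$.

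Summing, the probability that $J$ is closed at some admissible point is at most $Ckt\,e^{-ckt}$. Only links entering subsystems outside $U$ were used, so this bound also holds conditionally on all links entering $U$.

*Step 3: counting.* If $\Gamma(J)$ is connected, take a spanning tree and repeatedly remove leaves that are not owners. If $\Gamma(J)$ also has a cycle, do the same with a spanning unicyclic subgraph. The remaining non-owners have degree at least two and are adjacent only to owners. So the resulting subgraph has a vertex set $U$ of size $h\le2t$.

The expected numbers of pairs formed by such a subgraph and a set $J$ of ports in $U$ are at most

$$
\sum_{h\le2t}\binom Nh h^{h-2}(2d^2p)^{h-1}2^{dh}\le N(Ck)^{2t},\qquad
\sum_{h\le2t}\binom Nh h^{h}(2d^2p)^{h}2^{dh}\le(Ck)^{2t}
$$

in the tree case and the unicyclic case, respectively.

Consider the sets $J$ of size $t\le2/p$ that have connected $\Gamma(J)$ and are closed at some admissible point. By Step 2, for large $k$ their expected number is at most $Ne^{-ckt}$. The expected number of those with a cycle is at most $e^{-ckt}$. Sum over $t$ and apply Markov's inequality. With probability at least $1-Ce^{-ck}$, none of these sets has a cycle, none has size greater than $1/p$, and their union has at most $\delta N$ ports. If $k\ge C\log N$, there are none at all.

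On this event, let two clusters at an admissible $\lambda$ have graphs with a common vertex. Their union is closed, has a connected graph and has size at most $2/p$, so it is again a cluster. The maximal clusters therefore have vertex-disjoint trees as their graphs, and $W(\lambda)$ is a forest set.

A circuit not supported in $W(\lambda)$ has more than $1/p$ nonzero entries. By Step 1 it has more than $2\delta N$, and at most $\delta N$ of them lie in $W(\lambda)$. ◇

## Appendix C. Null Vectors with Large Support

Fix $\delta\in(0,1]$ and put $\eta=\delta/(8d)$. With probability at least $1-e^{-N}$, the following holds.

**(E)** For every set $T$ of at least $\eta N$ output ports, fewer than $\eta N$ input ports receive no link from $T$.

Indeed, a union bound over pairs of sets bounds the failure probability by $4^{dN}(1-p)^{\eta N(\eta N-d)}$, and $k$ is large.

**Lemma 8.** With probability at least $1-Ce^{-cN}$, every rigid circuit with at least $\delta N$ nonzero entries, at any $\lambda$, takes at least $4\eta N$ distinct nonzero values.

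*Proof.* Assume (E), and let $z\in\mathcal H(\lambda)$ be such a circuit, with support $J$. Select one port of $J$ in each owner. The resulting set $J_1$ satisfies $8\eta N\le|J_1|\le N$.

The *multiplicity* of $j\in J_1$ is the number of ports of $J_1$ carrying the value $z_j$. Let the integer $s$ be a median of these multiplicities. The set $T$ of ports with multiplicity at most $s$, and the set $U$ of ports with multiplicity at least $s$, both have at least $4\eta N$ elements. If $s=1$, the conclusion holds. Suppose that $s\ge2$.

*Exchanging equalities for rows.* Choose a representative port for each value taken on $U$. There are at most $|U|/s\le N/s$ representatives. Every other port $j\in U$ gives an equation

$$
z'_j=z'_{\mathrm{rep}(j)} \tag{a.2}
$$

that is satisfied by $z'=z$. There are at least $2\eta N$ such equations.

These equations are linearly independent on the space $V=\{(v',z')\in\mathcal B(\lambda):z'\in\mathbb C^J\}$. Indeed, the part of $(\Phi z,z)$ belonging to any one subsystem lies in $V$. Thus the coordinates $z'_j$, for $j\in J_1$, can be prescribed independently on $V$.

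Call an input port *good* if it receives a link from $T$. Let $V_0\subset V$ be defined by the equations $v'_a=\Phi_az'$ of the ports that are not good. By (E), its codimension is less than $\eta N$. Hence $\ell=\lceil\eta N\rceil$ of the equations (a.2) remain independent on $V_0$. Let $L\subset\mathbb C^J$ be the subspace they define, and put $V_1=\{(v',z')\in V_0:z'\in L\}$.

Since $z$ is a circuit, the equations of the good ports cut $V_0$ down to the line through $(\Phi z,z)$. So there are at least $\dim V_0-1$ good ports. The space $V_1$ contains this line and has dimension $\dim V_0-\ell$. Thus $\dim V_0-\ell-1$ good equations cut $V_1$ down to the line, and a set $Q$ of $\ell$ good ports is left unused.

It follows that $\mathcal V(\lambda;L,Q)$ is this line. By Lemma 6, it is a candidate of $(L,Q')$ for a set $Q'$ of $\ell-1$ good ports.

*The union bound.* There are at most $N$ choices of $s$. There are at most $2^{5dN}$ choices of the five sets involved: $J$, $T$, $Q'$, the representatives, and the $\ell$ selected ports in (a.2). There are at most $(N/s)^\ell$ ways to assign representatives to those ports. These choices determine $L$.

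Fix them, and reveal the rows outside $Q'$. Among the at most $CN$ candidates, consider those spanned by a pair $(v,z)$ in which $z$ is nonzero throughout $T$ and repeats no value more than $s$ times there. For $a\in Q'$, discard the ports of $T$ in the subsystem of $a$, and condition on the entries of row $a$ outside $T$. By Lemma 4,

$$
\Pr\{\Phi_az=v_a,\ a\text{ is good}\}\le\frac{Cs}{N\sqrt k}. \tag{a.3}
$$

The rows are independent, so the total probability is at most

$$
\sum_{s=2}^N2^{5dN}\Big(\frac Ns\Big)^{\ell}\,CN\Big(\frac{Cs}{N\sqrt k}\Big)^{\ell-1}
\le CN^3\,2^{5dN}\Big(\frac C{\sqrt k}\Big)^{\ell-1}.
$$

Since $\ell\ge\eta N$, this is at most $e^{-N}$ for large $k$. ◇

For an input port $a$, write $\mathcal V_a(\lambda)=\mathcal V(\lambda;\mathbb C^{M_z},\{a\})$. If $a$ lies in the support of $\mathcal K(\lambda)$, its equation on $\mathcal B(\lambda)$ follows from the others. Therefore

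$$
\mathcal V_a(\lambda)=\{(\Phi z,z):z\in\mathcal H(\lambda)\}\qquad\text{for }a\in\operatorname{supp}\mathcal K(\lambda). \tag{a.4}
$$

Let $W'_a$ be the union of the dual clusters at $\lambda_*$ that do not contain $a$. Let $\Lambda_a$ consist of $\Lambda$, the jumps of $\mathcal V_a(\lambda)$, and the jumps of $\mathcal K(\lambda)\cap\mathbb C^{W'_a}$. Then $|\Lambda_a|\le CN$.

Whether a set of input ports is a dual cluster depends only on its own rows of $\Phi$. Hence $\Lambda_a$ and all the spaces $\mathcal V_a(\lambda)$ are determined by the rows other than $a$.

**Lemma 9.** With probability at least $1-C/\sqrt k$, the following holds for all $\lambda$. If $\mathcal H(\lambda)$ has a rigid circuit with at least $\delta N$ nonzero entries, then fewer than $\delta N$ ports $a\in\operatorname{supp}\mathcal K(\lambda)$ satisfy $\lambda\in\Lambda_a$.

*Proof.* Call a space of pairs *rich* if it contains a pair $(v,z)$ in which $z$ takes pairwise distinct nonzero values on a set $T$ of at least $4\eta N$ ports. For each rich space, fix one such triple $(v,z,T)$ in advance.

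Call a port $a$ *exceptional* if, for some $\lambda\in\Lambda_a$, the space $\mathcal V_a(\lambda)$ is rich, its triple satisfies $\Phi_az=v_a$, and $a$ receives a link from $T$. Condition on the other rows and use (a.3) with $s=1$. The probability that $a$ is exceptional is at most $CN\cdot C/(N\sqrt k)$. By Markov's inequality, there are fewer than $\delta N/2$ exceptional ports, except with probability $C/\sqrt k$.

Assume this, together with (E) and the conclusion of Lemma 8. Let $\lambda$ be as in the statement. By (a.4), all ports $a\in\operatorname{supp}\mathcal K(\lambda)$ give the same rich space, and hence the same triple. This triple satisfies $v=\Phi z$. Each such port with $\lambda\in\Lambda_a$ is therefore exceptional or receives no link from $T$. Their number is less than $\delta N/2+\eta N<\delta N$. ◇

## Appendix D. Proof of Lemma 5

Put $\delta_1=\delta(1/4)$ and $\delta_2=\delta(\delta_1)$, with the function $\delta(\cdot)$ of Lemma 7. Let $k_0=k_0(d)\ge1$ be large enough for the applications below, and take $C_1\ge2k_0$.

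Suppose first that $k<k_0$. The expected number of cycles in the undirected multigraph of all links is at most $\sum_{h\ge2}(2d^2k)^h$. This is $O(k^2)$ when $k\le1/(4d^2)$. After enlarging $C$, the probability of a cycle is at most $C\varepsilon(k)$ for all $k<k_0$. If there is no cycle, (a) holds at every point.

Now let $k\ge k_0$. Apply Lemma 7 to the family and to its dual, both with $\alpha=1/4$ and with $\alpha=\delta_1$. Apply Lemma 9 with $\delta=\delta_2$. All conclusions hold with probability at least $1-C/\sqrt k$.

Let $\lambda_0$ satisfy the hypotheses, and write $W=W(\lambda_0)$ and $W'=W'(\lambda_0)$. By (5), one of $r(\lambda_0)$ and $r'(\lambda_0)$ is at least $N/4$.

Suppose that $r(\lambda_0)\ge N/4$. Either (a) holds with $W$, or $\mathcal H(\lambda_0)$ has a circuit with at least $\delta_1N$ nonzero entries. In the latter case $r'(\lambda_0)\ge\delta_1N$. Then either (b) holds with $W'$, or $\mathcal K(\lambda_0)$ has a circuit with at least $\delta_2N$ nonzero entries outside $W'$. The case $r'(\lambda_0)\ge N/4$ is symmetric.

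It remains to treat the following situation:

- $r'(\lambda_0)\ge\delta_1N$, so $W'$ is a forest set;
- $\mathcal H(\lambda_0)$ has a circuit with at least $\delta_2N$ nonzero entries;
- $\mathcal K(\lambda_0)$ has a circuit with at least $\delta_2N$ nonzero entries outside $W'$.

The circuit of $\mathcal H(\lambda_0)$ is rigid by the hypothesis on $\lambda_0$. Lemma 9 therefore supplies a port $a\in\operatorname{supp}\mathcal K(\lambda_0)\setminus W'$ with $\lambda_0\notin\Lambda_a$.

In particular $\lambda_0\notin\Lambda$, and so $\mathcal H(\lambda_*)=0$. The live ports at $\lambda_0$ and $\lambda_*$ coincide, which gives $W'=W'(\lambda_*)=W'_a$. Thus $\lambda_0$ is a jump of neither $\mathcal V_a(\lambda)$ nor $\mathcal K(\lambda)\cap\mathbb C^{W'}$. By (a.4),

$$
1\le\dim\mathcal H(\lambda_0)=\dim\mathcal V_a(\lambda_0)=\dim\mathcal V_a(\lambda_*)\le\dim\mathcal H(\lambda_*)+1=1 .
$$

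To obtain (c), it is now enough to show that $S=\operatorname{supp}\mathcal K(\lambda_*)$ is contained in $W'$. If it is not, Lemma 2 for the dual family gives

$$
\dim(\mathcal K(\lambda_0)\cap\mathbb C^S)\ge\dim\mathcal K(\lambda_*)
>\dim(\mathcal K(\lambda_*)\cap\mathbb C^{W'})=\dim(\mathcal K(\lambda_0)\cap\mathbb C^{W'}).
$$

So $\mathcal K(\lambda_0)$ has a circuit that is supported in $S$ but not in $W'$. By Lemma 7, its support has at least $\delta_2N$ ports.

Each such port $b$ lies in the supports of both $\mathcal K(\lambda_0)$ and $\mathcal K(\lambda_*)$. By (a.4), $\mathcal V_b(\lambda_0)\ne0$ and $\mathcal V_b(\lambda_*)=0$. Hence $\lambda_0\in\Lambda_b$ for all these ports, contradicting Lemma 9. This proves (c).

Finally, when $k\ge C_1\log N$ with $C_1$ large enough, Lemma 7 shows that every forest set used above is empty. ◇
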